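# State-Sketch: A Trichotomy for Sketching Finite-State Item Statistics in Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heavy hitter sketches are often adapted to persistent items and other patterns by adding a few state bits to each bucket. We determine which of these adaptations can have a worst-case guarantee, and at what cost in memory. We consider every unbounded statistic that a fixed finite automaton with nonnegative weights computes from an item's packet labels and the window boundaries. We assume that unseen items stay in the initial state and that silent items gain only bounded value.

Each such statistic has a decidable *order* $r\in\{0,1,2\}$. Take $n$ keys, a stream of polynomial length and a small $\varepsilon$, and let $x$ be the vector of values, rounded up to 1 for keys that appear. Estimating all values within $\varepsilon\|x\|_p$ in one pass takes $\min\{n,\ \varepsilon^{-p}+\varepsilon^{-r}n^{1-r/p}\}$ bits, up to polylogarithmic factors. Our sketch attains this bound and never overestimates. Persistence has order 2, so it admits the $\ell_2$ guarantee of Count Sketch. Conversely, every monotone statistic of order 2 is, up to constants, a frequency plus a persistence. Estimating changes between two epochs needs $\Omega(n)$ bits unless the statistic is within a constant of a weighted packet count.

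## KEYWORDS

sketch, data stream, finite automata, heavy items, persistent items, lower bounds

## 1 INTRODUCTION

Many stream measurements assign a value to every item and then look for the items whose value is large. The value may be the number of packets, the number of windows in which the item appears [2–5], or the number of batches in which it arrives. Each of these is easy to compute for one item. The difficulty is that a sketch has far fewer buckets than there are items.

Stable-Sketch [1] proposes one data structure for heavy hitters, heavy changers and persistent items. Its buckets store keys, replace them at random, and do not overestimate frequencies. To pass from frequency to persistence, it adds the On/Off flag of [4] to each bucket. The flag is a two-state automaton, and any other automaton could take its place. This leads to our question: *for which automata can a small sketch work, and how small can it be?*

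### 1.1 Motivation

Existing theory leaves three gaps.

(i) **Persistence has a weaker guarantee than frequency.** Frequencies can be estimated with error proportional to their $\ell_2$ norm [7, 8]. The worst-case guarantees that we know for persistence use the $\ell_1$ norm [2, 4], which can be larger by a factor of $\sqrt n$. The bound in [1] concerns frequency, and it assumes that a heavy item is never evicted.

(ii) **There is no test for new statistics.** Liu et al. [9] ask which per-flow statistics can be monitored in sublinear memory. They treat statistics that add up when flows are merged. Persistence and most other stateful statistics lack this property.

(iii) **The reach of change detection is unknown.** Heavy changers are found in [1] by comparing two sketches, so the error scales with the traffic in each epoch. For frequency, a linear sketch makes the error scale with the change instead. One would like the same for other statistics.

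### 1.2 Contributions

We close these gaps for the finite-state statistics defined in Section 2.

First, we prove a **trichotomy** (Theorem 4.5). Two decidable properties of the automaton determine an order $r\in\{0,1,2\}$. The order fixes the memory needed for every $\ell_p$ guarantee, up to polylogarithmic factors. In the basic hard case, one key has value about $T$ and all others have value $O(1)$. Estimating the values within a small fraction of $T$ then costs about $1+n/T^r$ bits. No other exponent occurs.

Second, we give a **sketch that attains the bound** and never overestimates (Theorems 4.1 and 4.3). It provides, to our knowledge, the first $\ell_2$ guarantee for persistence. Suppose one key appears in $\sqrt n$ windows and every other key appears in one, with any number of packets. An $\ell_1$ guarantee needs about $\sqrt n$ buckets to find that key. Corollary 4.4 needs $O(\log n)$.

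Third, we **describe all statistics of order 2** (Theorem 4.2). Up to constants, each is the sum of a frequency, a persistence and a number of failed parity checks. The last term disappears for monotone statistics. In this sense, the two statistics used in [1] account for every monotone finite-state statistic that has a small $\ell_2$ sketch.

Fourth, we prove a **dichotomy for heavy changers** (Theorem 4.6). Statistics within a constant of a weighted packet count have small sketches. All others, including persistence, need linear memory.

The results concern memory. Constants depend on the automaton, running time is not optimized, and we report no experiments.

## 2 PROBLEM STATEMENT

Appendix A lists the main symbols.

**Data Stream:** Fix a finite set $\Sigma$ of labels. A stream has at most $N$ entries. Each entry is a *packet* $(f,a)$, with key $f\in[n]$ and label $a\in\Sigma$, or a *tick* $\#$. The *history* of $f$ is the word formed by the labels of its packets and all the ticks, in stream order. Ticks cut a word into *windows*, and all windows but the last are *completed*. The stream is arbitrary, but does not depend on the sketch's coins. Sketches make one pass.

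**Finite-State Statistic:** Take a deterministic automaton over $\Sigma\cup\{\#\}$ with a finite state set $Q$, all reachable from the initial state $q_0$. Every transition has a nonnegative integer weight. Reading a word $w$ from state $q$ leads to the state $q\cdot w$ and gains total weight $V_q(w)$. Write $V=V_{q_0}$, and let $V(f)$ be the value of the history of $f$. Throughout the paper we assume:

- **(A1)** $q_0\cdot\#=q_0$.
- **(A2)** Every cycle of tick transitions has weight zero.
- **(A3)** $V$ is unbounded.

Thus an unseen key has state $q_0$ and value 0, and any run of ticks gains $O(1)$.

**Heavy Item Estimation:** Put $x_f=\max\{V(f),1\}$ if $f$ appears, and $x_f=0$ otherwise. The *$\ell_p$ problem* is to estimate all values $V(f)$ simultaneously within $\varepsilon\|x\|_p$, with probability at least $2/3$. Heavy items are then found by thresholding.

For frequency and persistence, $x_f=V(f)$. In general the floor of 1 is needed, since deciding whether any key has two packets in one window already solves set disjointness. We write $x_{-k}$ for $x$ with its $k$ largest entries removed.

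**Heavy Changer Estimation:** The stream has two epochs, and the automaton restarts between them. Let $D(f)$ be the absolute difference between the two values of $f$. Put $d_f=\max\{D(f),1\}$ if $f$ appears, and $d_f=0$ otherwise. The *$\ell_p$ change problem* is to estimate all $D(f)$ within $\varepsilon\|d\|_p$, with probability at least $2/3$.

Constants may depend on the automaton and on $p$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $nN/\delta$, where $\delta\le 1/2$ is the failure probability. A word of memory has $O(\log(nN))$ bits.

## 3 STATE-SKETCH DESIGN

### 3.1 Rationale

A sketch usually admits a key in the middle of the stream, when the key's state is unknown. The first question is whether that state matters. We call $V$ **forgetful** if

$$C:=\sup_{q,q',w}|V_q(w)-V_{q'}(w)|<\infty .$$

This is a form of the twins property of weighted automata [14].

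The second question is whether value can hide in traffic that gains nothing. The *growth rate* of a word is $\gamma(w)=\lim_m V(w^m)/m$. The limit exists because the states $q_0\cdot w^m$ are eventually periodic. A word is *null* if $\gamma(w)=0$.

A *split* of $w$ is a pair $(u,v)$ of subsequences obtained by giving each packet to exactly one of them and each tick to both. We call $V$ **separable** if, in every split, whenever two of $u,v,w$ are null, so is the third.

**Definition 3.1.** The *order* of $V$ is 0 if it is not forgetful, 1 if it is forgetful but not separable, and 2 if it is both.

Statistics of order 2 turn out to have a rigid form. A *check system* consists of a partition $\Sigma=\Sigma_F\cup\Sigma_P\cup\Sigma_0$, an integer $\ell\ge1$, a finite abelian group $H$, and elements $g_{a,j}\in H$ for $a\in\Sigma_0$ and $1\le j\le\ell$. A *block* is a sequence of $\ell$ consecutive completed windows. Its *syndrome* is $\sum_{j}\sum_{a\in\Sigma_0}c_{a,j}\,g_{a,j}$, where $c_{a,j}$ counts the label $a$ in its $j$-th window. Define:

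- $\mathrm{Fr}(w)$, the number of packets with a label in $\Sigma_F$;
- $\mathrm{Pe}(w)$, the number of completed windows containing a label in $\Sigma_P$;
- $\mathrm{Sy}(w)$, the number of blocks with nonzero syndrome.

Let $W=\mathrm{Fr}+\mathrm{Pe}+\mathrm{Sy}$. By Theorem 4.2, every statistic of order 2 satisfies $V+1=\Theta(W+1)$ for some check system. Our sketch uses $W$ to decide which keys to admit, and then measures $V$ itself.

### 3.2 Data Structure

For order 0 we store every key. For order $r\in\{1,2\}$, one *instance* has a threshold $\Delta=2^J\ge2$ and an integer budget $k$. It is designed for streams whose *load*

$$\Lambda_r(\Delta)=\sum_f\min\{1,x_f/\Delta\}^r$$

is at most $k$. An instance consists of an admission stage and a counting table. When the admission stage first *catches* a key, the key receives a permanent bucket in the table. That bucket runs the automaton from $q_0$ on the rest of the key's history. If the table, the set of probes or a set of caught keys would exceed its capacity, the instance stops admitting keys.

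**Order 1: probes.** For a word $w$, let $\zeta_w$ be the partial map $q\mapsto q\cdot w$, defined on the states with $V_q(w)=0$. Then $\zeta_{uv}=\zeta_v\circ\zeta_u$, so these maps form a finite monoid $\mathcal M$. Write $\bot$ for the empty map.

A *probe* starts at a packet and stores three fields: the key, the map $z$ of the key's history from that packet on, and the set $Z$ of the corresponding maps for all later packets of that key. Let $L=\lceil\log_2((n+N+1)/\delta)\rceil$. There is room for $6|\mathcal M|Lk$ probes and as many counting buckets.

**Order 2: detectors.** There are $\ell+2$ *detectors*. Each divides the stream into *rounds*, and in each round some keys have one *event* each.

- For $\mathrm{Fr}$, every $\Sigma_F$ packet is a round, and its key has an event.
- For $\mathrm{Pe}$, every completed window is a round. The keys with a $\Sigma_P$ packet in it have an event.
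- For $\mathrm{Sy}$, there is one detector for each residue modulo $\ell$. Its rounds are the disjoint blocks whose first window has an index with that residue. The keys with nonzero syndrome have an event.

Thus $W(f)$ is the total number of events of $f$.

A detector has a budget $\kappa=O(k)$ and a failure probability $\delta'=\Theta(\delta)$, both fixed in Appendix B.4. It keeps its own set of at most $\kappa$ caught keys. This set is shared by $\lceil4\ln(\kappa/\delta')\rceil$ *copies* with independent coins. Each copy has first-in-first-out queues $0,\dots,J-1$ of capacity $K=64\kappa$. A queue entry, or *token*, holds a key and a count. The counting table has $(\ell+2)\kappa$ buckets.

### 3.3 Basic Operations

*3.3.1 Update.* Each entry advances the counting buckets that it affects. Admission works as follows.

> **Algorithm 1: Admission for order 1, on each stream entry**
>
> 1. For each probe whose key's history receives a symbol $\sigma$, compose $z$ and every member of $Z$ with $\zeta_\sigma$. If $\sigma$ is a label, then also add $\zeta_\sigma$ to $Z$.
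> 2. If the entry is a packet $(f,a)$, create the probe $(f,\zeta_a,\emptyset)$ with probability $\min\{1,L/\Delta\}$.
> 3. Delete every probe with $z\in Z$.
> 4. For each remaining probe with $z=\bot$, catch its key and delete the probe.

> **Algorithm 2: One round of one copy of a detector**
>
> 1. At the start, draw a fresh pairwise independent hash function that *marks* each key with probability $1/\Delta$.
> 2. During the round, find which token keys have an event. Also list the marked, uncaught keys that have an event. If there are more than $K$ of them, use the empty list.
> 3. At the end, increment every token whose key had an event. Remove from their queues the tokens whose count has just become a power of two. Create a token of count 1 for each listed key.
> 4. Append each new or removed token of count $2^j<\Delta$ to queue $j$. A token of count $\Delta$ catches its key.
> 5. While a queue has more than $K$ tokens, discard its oldest one. Then delete the tokens of all keys caught by any copy of this detector.

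Step 2 is immediate for $\mathrm{Fr}$. For $\mathrm{Pe}$ it needs a flag per token and a buffer of $K$ distinct keys. For $\mathrm{Sy}$, each token accumulates its own syndrome, and the list comes from sparse recovery (Lemma B.3).

*3.3.2 Query.* If the counting bucket of $f$ has read the suffix $s$, report $\hat V(f)=\max\{0,V(s)-C\}$. Report 0 for keys without a bucket.

The full State-Sketch runs one instance for each power of two $2\le\Delta\le O(N)$. It also tracks the first $O(k)$ distinct keys exactly. It reports the largest of the resulting estimates.

### 3.4 Applying State-Sketch to Different Detection Tasks

In each split shown in Table 1, exactly one of the three words is not null.

**Table 1: Orders of some statistics.**

| Statistic | Order | Reason |
|---|---|---|
| Frequency | 2 | $\mathrm{Fr}$ |
| Persistence | 2 | $\mathrm{Pe}+O(1)$ |
| Completed windows with an odd number of packets | 2 | $\mathrm{Sy}$ with $\ell=1$, $H=\mathbb Z_2$ |
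| Windows with at least two packets | 1 | $aa\#$ splits into $a\#$, $a\#$ |
| Pairs of consecutive nonempty windows | 1 | $a\#a\#$ splits into $a\#\#$, $\#a\#$ |
| Batches (maximal runs of nonempty windows) | 1 | $aa\#a\#$ splits into $a\#a\#$, $a\#\#$ |
| Requests $a$ with no reply $b$ since the previous request | 1 | $aabb$ splits into $ab$, $ab$ |
| Data packets sent while a session is open | 0 | open and closed states gain at different rates |

Small changes in a definition can therefore be costly. For small constant $\varepsilon$, the $\ell_2$ problem for persistence takes polylogarithmic memory. If a window counts only when it has two packets, the problem takes $\tilde\Theta(\sqrt n)$ bits.

## 4 MATHEMATICAL ANALYSIS

All statements concern finite-state statistics satisfying (A1)–(A3).

### 4.1 No Over-estimation Error

**THEOREM 4.1.** *Let $V$ be forgetful. Every instance satisfies $\hat V(f)\le V(f)$ for all streams and all coins. If $f$ receives its bucket after the prefix $u$ of its history, then $V(f)-\hat V(f)\le V(u)+2C$.*

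PROOF. Keys without a bucket have estimate 0. Otherwise, write the history as $us$. Then $V(f)=V(u)+V_{q_0\cdot u}(s)$ and $|V_{q_0\cdot u}(s)-V(s)|\le C$. Both claims follow. □

### 4.2 Structure of Order-2 Statistics

Call $V$ *monotone* if inserting a packet into a word never decreases its value.

**THEOREM 4.2.** *The order is decidable from the automaton. A forgetful statistic has order 2 if and only if there is a check system with $V(w)+1=\Theta(W(w)+1)$ for all words $w$. If $V$ is monotone and has order 2, the check system can be chosen with $\mathrm{Sy}=0$.*

PROOF. See Appendices B.1 and B.2. □

### 4.3 Error Bound of State-Sketch

**THEOREM 4.3.** *Let $V$ have order $r\in\{1,2\}$, and let $1\le k\le n$. With $\tilde O(k)$ bits, State-Sketch ensures with probability at least $1-\delta$ that every key satisfies*

$$V(f)-\frac{\|x_{-k}\|_r}{k^{1/r}}\le\hat V(f)\le V(f).$$

**COROLLARY 4.4.** *Let $P(f)$ be the persistence of $f$. Suppose we are given a power of two $\Delta\ge2$ and a positive integer $k\ge\sum_f\min\{1,P(f)/\Delta\}^2$. Then $O(k\log\Delta\,\log(k/\delta))$ words give $P(f)-2\Delta\le\hat P(f)\le P(f)$ for all keys, with probability at least $1-\delta$.*

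PROOF. Both statements are proved in Appendices B.3 and B.4. □

### 4.4 Optimality

**THEOREM 4.5 (Trichotomy).** *Let $V$ have order $r$. Fix $p>0$ and $c>1+2/p$, and let $N=n^c$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the space complexity of the $\ell_p$ problem is*

$$\tilde\Theta\!\left(\min\left\{n,\ \varepsilon^{-p}+\varepsilon^{-r}n^{1-r/p}\right\}\right)\ \text{bits}.$$

*The lower bound holds for all randomized one-pass algorithms. The upper bound is attained without over-estimation.*

PROOF. See Appendix B.5. □

For small constant $\varepsilon$, the theorem gives the following memory bounds.

| Order | $\ell_1$ problem | $\ell_2$ problem |
|---|---|---|
| 2 | $\tilde\Theta(1)$ | $\tilde\Theta(1)$ |
| 1 | $\tilde\Theta(1)$ | $\tilde\Theta(\sqrt n)$ |
| 0 | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |

### 4.5 Heavy Changers

Let $|w|_a$ count the label $a$ in $w$. Call $V$ *additive* if $V(w)-\sum_a c_a|w|_a$ is bounded for some constants $c_a$. In Table 1, only frequency is additive.

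**THEOREM 4.6.** *If $V$ is additive, the $\ell_2$ change problem can be solved with $\tilde O(\varepsilon^{-2})$ bits. Otherwise, for $p$ and $N$ as in Theorem 4.5, there is a constant $\varepsilon>0$ for which the $\ell_p$ change problem needs $\Omega(n)$ bits.*

PROOF. See Appendix B.6. □

## 5 RELATED WORK

**Heavy Item Detection:** Count Sketch [7] and BPTree [8] give $\ell_2$ guarantees for frequency. They sum signed contributions of packets, so they do not ignore duplicates within a window. Our counting table follows the sample-and-hold method [11].

The closest algorithm is that of Jayaram, Woodruff and Zhou [12]. They obtain $\ell_2$ heavy hitters for frequency by sampling, and they prune counters within age classes. Velusamy and Yu [13], for streams with randomly placed heavy items, charge the cost of checking false candidates to the second moment. Algorithm 2 uses both ideas. It extends them to simultaneous events that are visible only through a hashed sample.

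**Persistent Item Detection:** Small-Space [2] samples key-window pairs by hashing, as our persistence detector does. Its sample grows as $\sum_fP(f)/\Delta$. Corollary 4.4 replaces each term by $\min\{1,P(f)/\Delta\}^2$, at the cost of logarithmic factors. Later designs include PIE [3], On-Off Sketch [4], Stable-Sketch [1] and Pontus [5]. Clock-Sketch [6] measures batches.

**Classification Results:** Liu et al. [9] treat flow-additive statistics, and Zheng, Yu and Rexford [10] prove a memory lower bound for packet reordering. Braverman et al. [20] classify sums of functions of item frequencies, which do not depend on arrival order. Regular languages have been classified by communication complexity [21] and by sliding-window space [22]. Those results concern one run of an automaton, whereas here $n$ interleaved runs share the memory.

Two further ingredients are borrowed. Step 4 of Appendix B.2 is Kitchens' argument that group shifts have finite type [15]. Lemma B.6 applies the information method of Bar-Yossef et al. [16].

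## 6 CONCLUSIONS

Under (A1)–(A3), two tests on an automaton determine the memory needed to sketch its statistic, up to polylogarithmic factors. Forgetfulness permits an $\ell_1$ guarantee, and separability raises it to $\ell_2$. Small sketches for change estimation exist only for additive statistics. We leave open the exact logarithmic factors and efficient update times. Statistics with unbounded per-item state, such as the number of distinct destinations, lie outside the model.

## A DEFINITION OF SYMBOLS

**Table 2: Main symbols.**

| Symbol | Meaning |
|---|---|
| $n$, $N$ | number of possible keys, maximum stream length |
| $V_q(w)$ | weight gained by reading $w$ from state $q$ |
| $x_f$ | value of $f$, rounded up to 1 if $f$ appears |
| $C$ | largest effect of the starting state on the gain |
| $\gamma(w)$ | growth rate of $w$ |
| $\zeta_w$, $\mathcal M$ | zero-weight partial map of $w$, monoid of these maps |
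| $W$ | $\mathrm{Fr}+\mathrm{Pe}+\mathrm{Sy}$ |
| $\Delta$, $\Lambda_r(\Delta)$ | threshold and load of an instance |

## B MATHEMATICAL ANALYSIS

### B.1 Basic Facts and Decidability

**LEMMA B.1.** *$V$ is not forgetful if and only if there are states $q,q'$ and a word $u$ with $q\cdot u=q$, $q'\cdot u=q'$ and $V_q(u)\ne V_{q'}(u)$.*

PROOF. If such a word exists, its powers give unbounded differences. Otherwise, run two copies of the automaton on the same input, and weight each transition on $Q\times Q$ by the difference of the two weights. Every cycle has weight zero. Deleting cycles from a path leaves fewer than $|Q|^2$ transitions, so path weights are bounded. □

Now let $V$ be forgetful, and put $\varphi(w)=\min_qV_q(w)$. Each copy of $w$ in $w^m$ gains between $\varphi(w)$ and $\varphi(w)+C$. Hence

$$\varphi(w)\le\gamma(w)\le\varphi(w)+C,\qquad |V_q(w)-\gamma(w)|\le C. \tag{1}$$

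Clearly $\gamma(w^m)=m\gamma(w)$. Since $(uv)^{m+1}=u(vu)^mv$, we also have $\gamma(uv)=\gamma(vu)$.

By (1), $w$ is null exactly when $\varphi(w^m)=0$ for all $m$, that is, when no power of $\zeta_w$ is $\bot$. So nullness depends only on $\zeta_w$.

Call a word *quiet* if it is a contiguous factor of a null word. A quiet word has $\varphi=0$, so it gains at most $C$ from any state.

**Decidability.** Forgetfulness is tested on the simple cycles of $Q\times Q$. The triples $(\zeta_u,\zeta_v,\zeta_w)$ that arise from splits form the submonoid of $\mathcal M^3$ generated by $(\zeta_\#,\zeta_\#,\zeta_\#)$ and, for $a\in\Sigma$, by $(\zeta_a,\mathrm{id},\zeta_a)$ and $(\mathrm{id},\zeta_a,\zeta_a)$. Separability is tested on this finite set.

### B.2 Structure of Order-2 Statistics

Assume that $V$ is forgetful and separable. Let $u^{[k]}$ be $u$ with every packet repeated $k$ times in place. Since $\mathcal M$ is finite, we can fix $\omega\ge1$ with $\zeta_{a^{2\omega}}=\zeta_{a^\omega}$ for every label $a$.

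**Step 1: The partition.** Let $\Sigma_F$ be the set of labels that are not null as one-letter words. By separability and induction on length, every tick-free word avoiding $\Sigma_F$ is null.

If $u$ is null, so is every $u^{[k]}$, because it splits into $u^{[k-1]}$ and $u$. For a label $a$ in $u$, this gives $\varphi(a^k)=0$ for all $k$. Thus null words avoid $\Sigma_F$.

Let $\Sigma_0$ be the set of labels that occur in some null word containing a tick. Let $\Sigma_P$ consist of the remaining labels.

**Step 2: Order inside a window does not affect nullness.** Suppose $u\,ab\,v$ is null, where $a,b$ are labels. The word $u^{[2]}abab\,v^{[2]}$ splits into two copies of $u\,ab\,v$, so it is null. It also splits into $u\,ab\,v$ and $u\,ba\,v$, using the outer and inner letters of $abab$. Hence $u\,ba\,v$ is null.

Let $c=(c_1,\dots,c_m)\in(\mathbb N^{\Sigma_0})^m$ with $m\ge1$. Consider the words $u_1\#\cdots u_m\#$ in which $u_j$ has label counts $c_j$. Either all of them are null or none is. In the first case call $c$ null.

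The zero sequence is null by (A2). Rotating or repeating a sequence does not change whether it is null. If two of $c$, $c'$, $c+c'$ are null, so is the third.

**Step 3: Only counts modulo $\omega$ matter.** Fix $a\in\Sigma_0$. Let $e^{(m)}$ be the length-$m$ sequence with $\omega$ copies of $a$ in its first window and nothing else. We show that $e^{(m)}$ is null for every $m$.

By the definition of $\Sigma_0$ and rotation, some null sequence $c$, of length $m_0$ say, has $a$ in its first window. Let $c'$ be $\omega c$ repeated $m$ times. It is null, and it is represented by a word that begins with $a^\omega$. Prepending another $a^\omega$ leaves $\zeta$ unchanged. So $c'+e^{(mm_0)}$ is null, and therefore $e^{(mm_0)}$ is null. The sum of its rotations by $0,m,\dots,(m_0-1)m$ is a repetition of $e^{(m)}$. Hence $e^{(m)}$ is null.

By rotating and adding, every sequence divisible by $\omega$ is null. So nullness depends only on the residues in $B=\mathbb Z_\omega^{\Sigma_0}$. The null sequences of length $m$ form a subgroup of $B^m$.

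**Step 4: The conditions are local.** Let $X\subseteq B^{\mathbb Z}$ consist of all two-sided periodic repetitions of null sequences. Passing to a common period shows that $X$ is a shift-invariant subgroup. Let $X_j\le B^j$ be the group of its length-$j$ segments, and put

$$E_j=\{b\in B:(0^j,b)\in X_{j+1}\}.$$

These finite sets decrease with $j$. Choose $\ell\ge1$ so that $E_j=E_{\ell-1}$ for all $j\ge\ell-1$. We claim:

$$\text{if } m\ge\ell \text{ and all length-}\ell\text{ segments of } c\in B^m \text{ lie in } X_\ell,\text{ then } c\in X_m. \tag{2}$$

The case $m=\ell$ is trivial. For length $m+1$, induction gives $(c_1,\dots,c_m)\in X_m$. Extend this segment to some $(c_1,\dots,c_m,b)\in X_{m+1}$. Subtracting its last $\ell$ entries from those of $c$ gives $c_{m+1}-b\in E_{\ell-1}=E_m$. Adding $(0^m,c_{m+1}-b)\in X_{m+1}$ proves (2).

Set $H=B^\ell/X_\ell$, and let $g_{a,j}$ be the classes of the unit vectors. A block then has zero syndrome exactly when its $\Sigma_0$ counts, reduced modulo $\omega$, lie in $X_\ell$.

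**Step 5: $V=O(W+1)$.** Call a window *dirty* if it contains a label outside $\Sigma_0$, ends a block with nonzero syndrome, or is the last window. There are at most $W+1$ dirty windows. Cutting them at their $\Sigma_F$ packets leaves $O(W+1)$ null pieces. So the dirty windows and their closing ticks gain $O(W+1)$ in total.

The other windows form at most $W+1$ maximal runs. A run of fewer than $\ell$ windows gains $O(1)$, since each window is a null word followed by a tick. For a run of $m\ge\ell$ windows, (2) puts its counts in $X_m$. By Steps 2 and 3, the run is then a prefix of a null word, so it gains at most $C$.

**Step 6: $W=O(V+1)$.** Follow the automaton on $w$. Call a step *special* if its transition lies on no cycle of zero-weight transitions. At most $V(w)$ steps have positive weight. A stretch of zero-weight steps contains fewer than $|Q|$ special steps, because each of them leaves a strongly connected component of the zero-weight graph. So there are $O(V(w)+1)$ special steps.

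A factor read without a special step stays in one component. It extends to a zero-weight cycle and is therefore quiet. None of the following factors is quiet:

- a packet with a label in $\Sigma_F$;
- the part of a completed window from its first $\Sigma_P$ packet through its closing tick;
- a block with nonzero syndrome, together with the ticks before and after it.

The first two cases follow from Step 1. In the third case, a quiet factor would consist of $\ell$ consecutive full windows of a null word, so its counts would lie in $X_\ell$.

Each listed factor thus contains a special step, and each step lies in at most $\ell+3$ of them. They account for every unit of $W$ except possibly the first block, which has no tick before it. Hence $W=O(V+1)$.

**Monotone case.** Deleting packets from a null word now leaves it null. By Step 3, every sequence with a single $\Sigma_0$ packet is null. So $X_\ell=B^\ell$ and $\mathrm{Sy}=0$.

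**Converse.** Suppose $V$ is forgetful and $V+1=\Theta(W+1)$. Then $w$ is null exactly when $W(w^m)$ is bounded. For a tick-free word, this means that it avoids $\Sigma_F$. For a word with a tick, it means that all labels lie in $\Sigma_0$ and that all syndromes of its two-sided repetition vanish.

In a split $(u,v)$ of $w$, the labels of $w$ are those of $u$ and $v$ together, and the syndromes add. So if two of the three words are null, the third is too. This proves Theorem 4.2. □

### B.3 Analysis of a Detector

**LEMMA B.2.** *Let $U(f)$ be the number of events of $f$ in one detector. Suppose $\sum_f\min\{1,U(f)/\Delta\}^2\le\kappa$ and Step 2 of Algorithm 2 is performed correctly. Then at most $\kappa$ keys are caught. With probability at least $1-\delta'$, every key with $U(f)\ge2\Delta$ is caught by its $2\Delta$-th event.*

PROOF. A caught key has at least $\Delta$ events, and at most $\kappa$ keys have that many.

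*Candidates.* Let $m_g=\min\{U(g),2\Delta\}$, so that $\sum_gm_g^2\le4\kappa\Delta^2$. Let $\tau(g,i)$ be the round of the $i$-th event of $g$. If $i+2^j-1\le m_g$, call the event $(g,i)$ a *level-$j$ candidate*, *due* in round $\tau(g,i+2^j-1)$. Let $\mu_j$ be the number of level-$j$ candidates. Then

$$\sum_j2^j\mu_j\le\sum_g m_g\sum_{j:\,2^j\le m_g}2^j\le2\sum_gm_g^2\le8\kappa\Delta^2. \tag{3}$$

Fix $f$ with $U(f)\ge2\Delta$. For $1\le i\le\Delta$ and $0\le j<J$, define the interval of rounds

$$I_{i,j}=\big[\tau(f,i+2^j-1),\ \tau(f,i+2^{j+1}-1)\big).$$

Let $\nu_i$ be the number of level-$j$ candidates due in $I_{i,j}$, summed over $j$. For fixed $j$, a round lies in at most $2^j$ of these intervals. So (3) gives $\sum_i\nu_i\le8\kappa\Delta^2$. Choose a set $G$ of exactly $\Delta/2$ indices with $\nu_i\le16\kappa\Delta$. Nothing so far depends on the coins.

*A lucky index.* In a given copy, call an event marked if its key is marked in its round. Marks of distinct events are pairwise independent. Let $Y_i$ be the part of the count $\nu_i$ that comes from marked events other than $(f,i)$. For $i\in G$,

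$$\mathbb E[Y_i\mid(f,i)\text{ is marked}]\le16\kappa=K/4.$$

Call $i\in G$ *lucky* if $(f,i)$ is marked and $Y_i<K$. By the Bonferroni inequality, some index in $G$ is marked with probability at least $\frac12-\frac18$. By Markov's inequality, some index in $G$ is marked and has $Y_i\ge K$ with probability at most $\frac12\cdot\frac14$. So a lucky index exists with probability at least $1/4$.

The copies use independent hash functions, and there are at most $\kappa$ choices of $f$. With probability at least $1-\delta'$, every such $f$ therefore has a lucky index in some copy. Assume this from now on.

*Survival.* Suppose $t$ is the first round that ends with an uncaught key $f$ having $2\Delta$ events. At the start of each round up to $t$, every uncaught key has had fewer than $2\Delta$ events. So in these rounds, each marked uncaught key with an event gives a marked level-0 candidate due in that round. Likewise, the tokens appended to queue $j$ correspond to distinct marked level-$j$ candidates due in that round.

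Take a lucky index $i$ for $f$. Since $\tau(f,i)\in I_{i,0}$ and $Y_i<K$, the list in that round has at most $K$ keys. Hence a token for $f$ is created.

This token can be discarded from queue $j$ only if $K$ other tokens are appended there during $I_{i,j}$. That is impossible because $Y_i<K$. The token thus reaches count $\Delta$ at event $i+\Delta-1<2\Delta$ and catches $f$, a contradiction. □

**Proof of Corollary 4.4.** Use only the $\mathrm{Pe}$ detector, with $\Sigma_P=\Sigma$, $\kappa=k$ and $\delta'=\delta$. It stores $O(k\log\Delta\log(k/\delta))$ tokens. Keys are caught at ticks, so their later windows can be counted exactly. Under Lemma B.2, at most $2\Delta$ windows of any key go uncounted. □

The syndrome detectors use the following version of standard sparse recovery.

**LEMMA B.3.** *Fix a finite abelian group $H$, and let $n\ge2$. A vector $y\in H^n$ can be sketched under additive updates in $O((K+\log(1/\eta))\log n)$ bits. With probability at least $1-\eta$, the sketch returns the support of $y$ if it has at most $K$ elements, and reports overflow otherwise.*

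PROOF. We can treat each cyclic factor $\mathbb Z_{b^e}$ of $H$ separately, with $b$ prime, and take the union of the supports. Let $R=\mathbb Z_{b^e}[t]/(h)$, where $h$ is monic and irreducible modulo $b$, and the field $R/bR$ has between $n^2$ and $bn^2$ elements. Store $\sum_fy_f\alpha^f$ for $O(K+\log(1/\eta))$ independent uniform points $\alpha\in R$.

If $y'\ne y$, write $y-y'=b^vz$ with $v<e$ and $z\not\equiv0\pmod b$. The ring $R$ is a free $\mathbb Z_{b^e}$-module, so equal evaluations at $\alpha$ force $\sum_fz_f\alpha^f\in bR$. Then $\alpha$ reduces to a root of a nonzero polynomial of degree at most $n$ over $R/bR$. This has probability at most $1/n$.

There are at most $(nb^e)^K$ vectors with at most $K$ nonzero entries. By a union bound, with the required probability none of them matches the sketch unless it equals $y$. Enumerate them, and report overflow if none matches. □

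### B.4 Error Bound of State-Sketch

**PROPOSITION B.4.** *For order $r\in\{1,2\}$, an instance uses $\tilde O(k)$ bits. If $\Lambda_r(\Delta)\le k$, then with probability at least $1-\delta$ all its errors are at most $c_0\Delta$, for a constant $c_0\ge1$.*

PROOF FOR ORDER 2. By Theorem 4.2, $W(f)\le c_Wx_f$ for some integer constant $c_W\ge1$. Set $\kappa=c_W^2k$ and $\delta'=\delta/(2\ell+4)$. Every detector then satisfies the load hypothesis of Lemma B.2.

In each round of each syndrome copy, apply Lemma B.3 with fresh coins to the syndromes of the marked, uncaught keys. Choose $\eta$ so that all these calls succeed with probability at least $1-\delta/2$. This costs only logarithmic factors.

With probability at least $1-\delta$, all detectors satisfy the conclusion of Lemma B.2. Consider the history of a key up to its first catch, or its whole history if it is never caught. That word has $W\le2\Delta(\ell+2)$, and hence $V=O(\Delta)$. Theorem 4.1 completes the proof.

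PROOF FOR ORDER 1. Fix a history $w$, and write $w[i,t]$ for its factor from position $i$ to position $t$. A packet position $i$ is *superseded at $t$* if $\zeta_{w[i,t]}=\zeta_{w[j,t]}$ for some packet position $j$ with $i<j\le t$. It then remains superseded at all later times. Positions that are not superseded have distinct maps, so there are at most $|\mathcal M|$ of them at any time.

Call $[i,t]$ a *firing interval* if $i$ is a packet position, $t$ is the first time with $\zeta_{w[i,t]}=\bot$, and $i$ is not superseded at $t$. A probe catches its key exactly when it starts at the left end of a firing interval.

*There are at most $|\mathcal M|V(w)$ firing intervals.* Each one contains a positive-weight step of the true run. Each step lies in at most $|\mathcal M|$ of them, because their left ends are not superseded at that step.

*For some constant $b$, every prefix of value at least $b\Delta$ contains $\Delta$ disjoint firing intervals.* Take a factor whose gain exceeds a sufficiently large constant, and delete its leading ticks. By (A2), what remains starts at a packet position $i$ and gains more than $C$. So its map is $\bot$. Take the least $t$ with $\zeta_{w[i,t]}=\bot$, and then the largest packet position $j\in[i,t]$ with $\zeta_{w[j,t]}=\bot$. By these two choices, $[j,t]$ is a firing interval. Transition weights are bounded, so cutting the prefix greedily into such factors proves the claim.

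Now ignore the capacities. A key of value at least $b\Delta$ is caught by the time it first reaches that value, except with probability $e^{-L}$. By Theorem 4.1 its error is then $O(\Delta)$. Every other key has error below $b\Delta$.

It remains to check the capacities. Each key that appears contributes at least $1/\Delta$ to the load, so at most $k\Delta$ keys appear. The number of probes stored after a given entry is thus a sum of independent indicators with mean at most $|\mathcal M|Lk$. The number of caught keys is also such a sum, with mean at most

$$\sum_f\min\{1,|\mathcal M|V(f)L/\Delta\}\le|\mathcal M|Lk.$$

By the Chernoff bound, each of these at most $N+1$ sums reaches $6|\mathcal M|Lk$ with probability at most $2^{-L}$. The total failure probability is at most $(n+N+1)2^{-L}\le\delta$. □

**Proof of Theorem 4.3.** Write $\mathcal E_k=\|x_{-k}\|_r/k^{1/r}$, and let $k_1=\lceil(4c_0)^r\rceil k$. Then $4c_0\mathcal E_{k_1}\le\mathcal E_k$. Give every instance the budget $2k_1$, and track the first $2k_1$ distinct keys exactly. Exact tracking is possible because a new key has state $q_0$ and value 0.

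If no further key appears, all answers are exact. Otherwise $\mathcal E_{k_1}\ge1$. Also $\mathcal E_{k_1}\le\|x\|_1=O(N)$ by (A2). So some instance has $2\mathcal E_{k_1}\le\Delta<4\mathcal E_{k_1}$. Its load is at most $k_1+\|x_{-k_1}\|_r^r/\Delta^r\le2k_1$.

By Proposition B.4, the errors of this instance are at most $c_0\Delta\le\mathcal E_k$ with probability at least $1-\delta$. No instance overestimates, so the largest estimate is at least as accurate. □

### B.5 Optimality

Put $T_*=\max\{1,\varepsilon n^{1/p}\}$. The bound in Theorem 4.5 equals $n/T_*^{\min\{r,p\}}$ up to a constant factor.

**Upper bound.** Storing every key takes $\tilde O(n)$ bits. For $r\ge1$ and $\varepsilon n^{1/p}\ge1$, we apply Theorem 4.3.

- If $p\ge r$, then $\|x\|_r\le n^{1/r-1/p}\|x\|_p$. So $k=\lceil\varepsilon^{-r}n^{1-r/p}\rceil$ suffices.
- If $p<r$, every entry of $x_{-k}$ is at most $\|x\|_p/k^{1/p}$. Hence $\|x_{-k}\|_r^r\le\|x\|_p^r\,k^{1-r/p}$, and $k=\lceil\varepsilon^{-p}\rceil$ suffices.

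**Lower bound.** We use three known bounds for randomized protocols with error at most $1/3$.

- *Index* [17]. Alice has $n$ bits and sends one message, from which Bob must recover a bit of his choice. The message needs $\Omega(n)$ bits.
- *Disjointness* [18]. Deciding whether two subsets of $[n]$ intersect needs $\Omega(n)$ bits in any number of rounds, even if they share at most one element.
- *Multiparty disjointness* [19]. Suppose $t$ subsets of $[n]$ are either pairwise disjoint, or share one element and are otherwise disjoint. Distinguishing these cases needs $\Omega(n/t)$ bits in total.

For a split $(u,v)$ of $w$ and bits $\alpha,\beta$, define the word $w_{\alpha\beta}$ as follows. It keeps all ticks of $w$, keeps the packets of $u$ if $\alpha=1$, and keeps those of $v$ if $\beta=1$.

Suppose Alice knows all $\alpha_f$ and Bob knows all $\beta_f$. They can feed $w_{\alpha_f\beta_f}$ to every key $f$ by going through the positions of $w$. At each packet position, its owner emits that packet for all keys that keep it. The memory changes hands at most $|w|$ times.

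**PROPOSITION B.5.** *There is a constant $c_1\ge1$ with the following property for every integer $T\ge1$. Consider streams of length $O(nT)$ in which one key has value at most $c_1T$ and all others have value at most $c_1$. Estimating all values within $T$, with probability $2/3$, needs $\Omega(n/T^r)$ bits.*

PROOF. *Order 0.* Take $q,q',u$ from Lemma B.1, and words $s,s'$ that lead from $q_0$ to $q,q'$. By (A1), we can pad them on the left so that they have equally many ticks. Alice feeds $s$ or $s'$ to each key, according to her bit. Bob feeds $u^m$ to his chosen key.

The other keys see only ticks from Bob and keep value $O(1)$. For some $m=O(T)$, the two possible values of the chosen key differ by more than $2T$. This solves Index.

*Order 1.* Take a split in which exactly one of $u,v,w$ is not null. Since $w_{00}$ is null, exactly one word $w_{\alpha^*\beta^*}$ of the four is not null. Alice sets $\alpha_f=\alpha^*$ exactly when $f$ is in her set, and Bob sets $\beta_f$ in the same way. They feed $(w_{\alpha_f\beta_f})^m$ to each key.

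By (1), a key in the intersection has value $m\gamma(w_{\alpha^*\beta^*})\pm C$, and all others have value at most $C$. For some $m=O(T)$, the estimates solve Disjointness with $O(T)$ transfers of the memory.

*Order 2.* By (A3) and (1), some word $u$ is not null. Each of $t$ players in turn feeds $u$ to the keys in its set, while the other keys see only the ticks. A key in at most one set has value $O(1)$ by (A2). A common key has value $t\gamma(u)\pm C$.

For some $t=O(T)$, the estimates solve multiparty disjointness with $t$ transfers. The memory is therefore $\Omega(n/t^2)$. □

To apply the proposition, let $T=\lceil\varepsilon c_1(2n)^{1/p}\rceil=O(T_*)$. For small $\varepsilon_0$ we have $T\le n^{1/p}$. The hard streams then satisfy $\varepsilon\|x\|_p\le\varepsilon c_1(2n)^{1/p}\le T$, and their length is at most $N$ for large $n$. This gives the bound $\Omega(n/T_*^r)$.

Finally, let $m=\min\{n,\lfloor(3\varepsilon)^{-p}\rfloor\}$, and fix a word $u$ with $V(u)\ge1$. Alice feeds $u$ to an arbitrary subset of $m$ fixed keys. The permitted error is at most $V(u)/3$, so the estimates reveal the subset. Index gives $\Omega(m)=\Omega(n/T_*^p)$. This proves Theorem 4.5. □

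### B.6 Heavy Changers

**Additive statistics.** Here $c_a=\gamma(a)$, which is rational. Let $y_f$ be the signed difference of the weighted packet counts of $f$ in the two epochs. Then $\big||y_f|-D(f)\big|\le C'$ for a constant $C'$, and $\|y\|_2=O(\|d\|_2)$. Count Sketch [7] estimates all $y_f$ within $\frac\varepsilon2\|d\|_2$ using $\tilde O(\varepsilon^{-2})$ bits.

We also track the first $\lceil(2C'/\varepsilon)^2\rceil$ distinct keys exactly. Either no other key appears, or $C'\le\frac\varepsilon2\|d\|_2$. The error is acceptable in both cases.

For the lower bound, we first show that a short conversation leaves a typical AND of two bits uncertain, even when all other ANDs are known.

Let $X,Y\in\{0,1\}^n$ be independent and uniform. Define side information $\Gamma_f$ by tossing an independent fair coin. On heads, reveal the coin and $X_f$, and also $Y_f$ if $X_f=1$. On tails, exchange the roles of $X$ and $Y$. In both cases $\Gamma_f$ determines $X_fY_f$.

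**LEMMA B.6.** *Let $\Pi$ be the transcript of a deterministic two-party protocol on $(X,Y)$, with a fixed length of at most $n/64$ bits. For an independent uniform $i\in[n]$,*

$$\mathbb E\,\mathrm{Var}(X_iY_i\mid i,\Pi,\Gamma_{-i})\ge1/16.$$

PROOF. Let $h$ be the Hellinger metric, given by $h^2(P,P')=1-\sum\sqrt{PP'}$. We use three facts from [16].

- If a uniform bit selects one of two distributions, a sample has at least $h^2$ bits of mutual information with that bit.
- The transcript laws of a private-coin protocol on two input bits satisfy $h(P_{00},P_{11})=h(P_{01},P_{10})$.
- Total variation distance is at most $\sqrt2\,h$.

Given $i$ and $\Gamma_{-i}$, let $P_{\alpha\beta}$ be the law of $\Pi$ when $(X_i,Y_i)=(\alpha,\beta)$. Each $\Gamma_f$ fixes at least one of $X_f,Y_f$. So $X_{-i}$ and $Y_{-i}$ are conditionally independent and act as private coins.

The pairs $(X_f,Y_f)$ are independent given $\Gamma$. Hence $\sum_fI(\Pi;X_f,Y_f\mid\Gamma)\le n/64$. With probability $1/4$, $\Gamma_i$ reveals only that $X_i=0$. With probability $1/4$, it reveals only that $Y_i=0$. The first fact now gives

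$$\mathbb E\big[h^2(P_{00},P_{01})+h^2(P_{00},P_{10})\big]\le1/16.$$

The second fact and the triangle inequality give $\mathbb E\,h^2(P_{00},P_{11})\le1/8$. So the expected total variation distance between $P_{00}$ and $P_{11}$ is at most $1/2$.

Let $\theta=\Pr[X_iY_i=1\mid i,\Pi,\Gamma_{-i}]$. Then

$$\mathbb E\,\theta(1-\theta)\ge\tfrac12\,\mathbb E\min\{\theta,1-\theta\}\ge\tfrac18\,\mathbb E\sum_\tau\min\{P_{00}(\tau),P_{11}(\tau)\}\ge\tfrac1{16}.\qquad\square$$

**Non-additive statistics.** If $V$ has order 0, leave the second epoch empty and use the $\Omega(n)$ bound of Appendix B.5. So assume that $V$ is forgetful.

*Step 1: Some split has $\gamma(w)\ne\gamma(u)+\gamma(v)$.* Suppose not. Repeated splitting and rotation give $\gamma(w)=\sum_a|w|_a\,\gamma(a\#^m)$, where $m$ is the number of ticks in $w$. By (1) and (A2),

$$k\,\gamma(a\#^m)=\gamma(a^k\#^m)=k\,\gamma(a)+O(1)$$

for every $k$. So $\gamma(a\#^m)=\gamma(a)$, and (1) shows that $V$ is additive, a contradiction. Fix a split with $\gamma(w_{11})+\gamma(w_{00})\ne\gamma(w_{10})+\gamma(w_{01})$.

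*Step 2: An exact AND.* Choose a word $z$ that minimizes the size of the set $Q\cdot z$. By minimality, $yz$ permutes this set for every word $y$. So for every integer $k$, the word

$$u_{\alpha\beta}=(w_{\alpha\beta}^{\,k}\,z)^{|Q|!}$$

is a loop at $q^*=q_0\cdot z$. Its weight is $\psi_{\alpha\beta}=|Q|!\,k\,\gamma(w_{\alpha\beta})+O(1)$, with the error term independent of $k$. Fix $k$ so large that the integer $\lambda=\psi_{11}+\psi_{00}-\psi_{10}-\psi_{01}$ is nonzero.

Put $\psi=\psi_{00}+\psi_{10}+\psi_{01}$. Checking the four cases shows that the loop

$$v_{\alpha\beta}=u_{\alpha,\beta}\,u_{1-\alpha,0}\,u_{0,1-\beta}$$

has weight exactly $\psi+\lambda\alpha\beta$. These four words come from one template, in which each packet is always present, depends only on $\alpha$, or depends only on $\beta$. Alice and Bob can therefore feed $v_{X_fY_f}$ to all keys with $O(1)$ transfers of the memory. Call this a *phase*.

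*Step 3: The hard distribution.* Let $M=4\lceil n^{2/p}\rceil$. The first epoch feeds $z$ to all keys and then runs $M$ phases with independent uniform inputs $X^t,Y^t$. Key $f$ gets value $V(z)+\psi M+\lambda S_f$, where $S_f=\sum_tX_f^tY_f^t$.

Choose $i$ uniformly. The second epoch has the same form, with $X^t=Y^t$. A key $f\ne i$ gets ones in exactly the first $S_f$ phases, and key $i$ gets ones in exactly the first $M/4$. The stream has length $O(nM)\le N$, and

$$D(f)=0\quad(f\ne i),\qquad D(i)=|\lambda|\,|S_i-M/4|.$$

By Chebyshev's inequality, $|S_i-M/4|\le5\sqrt M$ except with probability $1/100$. In that case $\|d\|_p\le c_2\sqrt M$ for a constant $c_2$.

Suppose a sketch solves the change problem. Reduce its failure probability to $1/100$ by taking medians of $O(1)$ copies. Then fix its coins so that it fails with probability at most $1/100$ on our distribution. Adding a position counter for this purpose costs $O(\log N)$ bits. Its estimate of $D(i)$ determines a set of at most $4c_2\varepsilon\sqrt M+2$ integers, and

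$$\Pr[S_i\text{ lies outside this set}]\le2/100. \tag{4}$$

*Step 4: Small memory contradicts (4).* Let $\Pi^t$ be the transcript of phase $t$, including its final memory state. If the memory is at most a small enough constant times $n$, each $\Pi^t$ has at most $n/64$ bits. Draw side information $\Gamma^t$ for each phase of the first epoch. Let $\mathcal G$ consist of $i$, all $\Pi^t$ and all $\Gamma^t_{-i}$.

The data $\mathcal G$ determine the memory after the first epoch and the whole second epoch. So they determine the estimate of $D(i)$.

Fixing $\mathcal G$ imposes a separate condition on the variables of each phase, because the starting memory of a phase is fixed by the previous transcript. The phases are therefore independent given $\mathcal G$. The conditional law of phase $t$ is its law given $i$, $\Pi^1,\dots,\Pi^t$ and $\Gamma^t_{-i}$.

Given the earlier transcripts, phase $t$ is a deterministic protocol on fresh uniform inputs. By Lemma B.6, the variance $\sigma^2=\mathrm{Var}(S_i\mid\mathcal G)$ has expectation at least $M/16$. Since $\sigma^2\le M/4$, we have $\sigma^2\ge M/32$ with probability at least $1/8$.

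The characteristic function of a sum of independent bits with variance $\sigma^2$ has modulus at most $e^{-2\sigma^2\sin^2(\xi/2)}$. By Fourier inversion, the sum takes any given value with probability at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\xi^2/\pi^2}\,d\xi\le\frac1\sigma .$$

When $\sigma^2\ge M/32$, the set in (4) thus contains $S_i$ with conditional probability at most $(4c_2\varepsilon\sqrt M+2)\sqrt{32/M}$. This is at most $1/2$ for a small constant $\varepsilon$ and large $n$. So $S_i$ lies outside the set with probability at least $1/16$, contradicting (4). This proves Theorem 4.6. □
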